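# A Short Convergence Proof for $L_1$ Regularized Linear Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-thresholding is a natural way to add $L_1$ regularization to online temporal difference learning. Painter-Wakefield and Parr proved that one such algorithm converges almost surely, using the ODE method and the Borkar–Meyn stability theorem. In this paper we give an elementary proof, in which two one-line inequalities are added to produce a nonnegative supermartingale. The proof uses the original assumptions and needs no differential equation or separate boundedness argument. It also shows that the weights converge to the $L_1$ regularized linear fixed point, which the original analysis left open.

## 1 Introduction

$L_1$ regularization is widely used to select features for linear value function approximation. Kolter and Ng [9] defined the $L_1$ *regularized linear fixed point* and computed it with LARS-TD, and Johns et al. [8] obtained it from a linear complementarity problem. Both methods work on a batch of samples. Painter-Wakefield and Parr [11] proposed an online counterpart, L1TDAlt, and their main theorem asserts that it converges almost surely.

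Their proof verifies the hypotheses of two substantial results. The Borkar–Meyn theorem [3] bounds the iterates by comparing rescaled pieces of the trajectory with a limiting differential equation. A tracking theorem [2, Chapter 2, Theorem 2] then shows that the bounded iterates approach an internally chain transitive invariant set of a second differential equation. That set is not identified.

In this paper we replace both results with a direct calculation. The algorithm maintains a vector before thresholding and a vector after it, so there are two errors to consider. A weighted sum of these errors always makes an obtuse angle with the expected update. This sum is the gradient of a function of the classical Lur'e–Postnikov type [4], and that function gives the supermartingale.

Beyond calculus, we use two textbook facts. A contraction of $\mathbb{R}^k$ has exactly one fixed point, and a nonnegative supermartingale converges almost surely to a finite limit [16, Chapter 11]. No result of [11] is assumed.

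## 2 Background and Notation

This section fixes the model and the solution concept, in the notation of [11]. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

### 2.1 Markov Reward Processes

A Markov reward process $(S,P,R,\gamma)$ consists of a state set, a transition matrix, a reward function, and a discount factor $0\le\gamma<1$. Each state $s$ has a feature vector $\varphi(s)\in\mathbb{R}^k$. These vectors form the rows of a matrix $\Phi$, and the value function is approximated by $\Phi w$. Given a stationary distribution $\sigma$, let $\Sigma=\mathrm{diag}(\sigma)$ and

$$A=\Phi^T\Sigma(\gamma P-I)\Phi,\qquad b=\Phi^T\Sigma R.$$

### 2.2 $L_1$ Regularized Linear Fixed Point

For $\beta>0$, a vector $w$ is an $L_1$ regularized linear fixed point if

$$w\in\arg\min_u\ \tfrac12\big\|\Sigma^{1/2}(\Phi u-R-\gamma P\Phi w)\big\|^2+\beta\|u\|_1 .$$

The objective is convex in $u$, and its quadratic term has gradient $-(Aw+b)$ at $u=w$. The definition is therefore equivalent to

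$$Aw+b\in\beta\,\mathrm{SGN}(w),\tag{1}$$

where $\mathrm{SGN}(w)$ is the set of $z\in[-1,1]^k$ with $z_i=\mathrm{sgn}(w_i)$ whenever $w_i\ne0$.

## 3 Regularized Linear TD

We first describe the algorithm and locate its equilibrium, and then prove convergence.

### 3.1 Linear TD with Soft-Thresholding

For $\nu>0$, the soft-threshold operator $\Psi_\nu$ applies the scalar function

$$\psi_\nu(z)=\mathrm{sgn}(z)\max\{|z|-\nu,0\}$$

to each coordinate. This function is continuous and piecewise linear with slopes $0$ and $1$, so it is nondecreasing and 1-Lipschitz. The preimage of $0$ is $[-\nu,\nu]$, and the preimage of $a\neq0$ is the point $a+\nu\,\mathrm{sgn}(a)$. In vector form,

$$\Psi_\nu(v)=w\iff v-w\in\nu\,\mathrm{SGN}(w).\tag{2}$$

Fix any $\eta>0$ and any starting vector $v_0$. Given transitions $(s_t,r_t,s_t')$ and step sizes $\alpha_t$, L1TDAlt [11, equation (13)] computes

$$\begin{aligned}
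w_t&=\Psi_{\eta\beta}(v_t),\\
d_t&=w_t+\eta\,\varphi(s_t)\big(r_t+\gamma\varphi(s_t')^Tw_t-\varphi(s_t)^Tw_t\big)-v_t,\\
v_{t+1}&=v_t+\alpha_td_t .
\end{aligned}\tag{3}$$

The following lemma supplies the candidate limit.

**Lemma 1** *Suppose that, for some $\mu>0$,*

$$u^TAu\le-\mu\|u\|^2\quad\text{for all }u\in\mathbb{R}^k.\tag{4}$$

*Then (1) has a unique solution $w^*$, and $v^*=w^*+\eta(Aw^*+b)$ satisfies $\Psi_{\eta\beta}(v^*)=w^*$.*

PROOF By (2), for every $\tau>0$ the solutions of (1) are exactly the fixed points of

$$w\mapsto\Psi_{\tau\beta}\big(w+\tau(Aw+b)\big).$$

For small $\tau$ this map is a contraction, since $\Psi_{\tau\beta}$ is 1-Lipschitz and

$$\|(I+\tau A)u\|^2\le(1-2\tau\mu+\tau^2\|A\|^2)\|u\|^2.$$

This gives the first claim, and taking $\tau=\eta$ gives the second. □

### 3.2 Convergence

We make the same four assumptions as [11].

**Assumption 1** *The set $S$ is finite and $P$ is mixing (irreducible and aperiodic). Its stationary distribution $\sigma$ is thus positive on every state.*

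**Assumption 2** *The transitions are i.i.d., with $s_t\sim\sigma$, $r_t=R(s_t)$ and $s_t'\sim P(\cdot\,|s_t)$.*

**Assumption 3** *The matrix $\Phi$ has full column rank.*

**Assumption 4** *The step sizes are deterministic and non-increasing, and satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

**Theorem 1** *Under assumptions 1–4, for every $\beta>0$, $\eta>0$ and $v_0$, the sequence $v_t$ in (3) converges almost surely. Its limit is $v^*=w^*+\eta(Aw^*+b)$, where $w^*$ is the unique $L_1$ regularized linear fixed point, and $w_t\to w^*$ almost surely.*

PROOF *The equilibrium.* Let $u\ne0$ and $f=\Phi u$. Both $s_0$ and $s_0'$ have distribution $\sigma$, so the Cauchy–Schwarz inequality gives

$$u^TAu=\gamma E[f(s_0)f(s_0')]-E[f(s_0)^2]\le-(1-\gamma)E[f(s_0)^2]<0,$$

where the last step uses assumptions 1 and 3. Compactness of the unit sphere gives (4), and Lemma 1 provides $w^*$ and $v^*$.

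For $v\in\mathbb{R}^k$, write the errors before and after thresholding as

$$x=v-v^*,\qquad y=\Psi_{\eta\beta}(v)-\Psi_{\eta\beta}(v^*),$$

and let $x_t,y_t$ be their values at $v_t$. Let $B=I+\eta A$, so that $v^*=Bw^*+\eta b$. If $\mathcal F_t$ is generated by the transitions before time $t$, assumption 2 gives

$$E[d_t\,|\,\mathcal F_t]=Bw_t+\eta b-v_t=By_t-x_t.\tag{5}$$

*Two inequalities.* Because $\psi_{\eta\beta}$ is nondecreasing and 1-Lipschitz, each coordinate of $y$ lies between $0$ and the same coordinate of $x$. Hence $\|y\|^2\le y^Tx$. Using this together with (4) and $2x^TBy\le\|x\|^2+\|By\|^2$, we obtain

$$\begin{aligned}
y^T(By-x)&\le-\eta\mu\|y\|^2,\\
2x^T(By-x)&\le\|B\|^2\|y\|^2-\|x\|^2 .
\end{aligned}$$

Multiply the first line by $K=\|B\|^2/(\eta\mu)$ and add the second:

$$(2x+Ky)^T(By-x)\le-\|x\|^2.\tag{6}$$

The vector $2x+Ky$ is the gradient of

$$L(v)=\|v-v^*\|^2+K\sum_{i=1}^k\int_{v_i^*}^{v_i}\big(\psi_{\eta\beta}(z)-\psi_{\eta\beta}(v_i^*)\big)\,dz .$$

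The $i$th integral lies between $0$ and $(v_i-v_i^*)^2/2$, and $\nabla L$ is $(2+K)$-Lipschitz. With $c=1+K/2$, we therefore have, for all $v$ and $d$,

$$\|x\|^2\le L(v)\le c\|x\|^2,\tag{7}$$

$$L(v+d)\le L(v)+\nabla L(v)^Td+c\|d\|^2.\tag{8}$$

*The supermartingale.* There are finitely many possible transitions, and $\|w_t\|\le\|v_t\|\le\|v^*\|+\|x_t\|$. So $c\|d_t\|^2\le C(1+\|x_t\|^2)$ for a deterministic constant $C\ge1$. Choose $t_0$ such that $C\alpha_t\le\frac12$ for all $t\ge t_0$. For these $t$, combining (8), (5) and (6) yields

$$\begin{aligned}
E[L(v_{t+1})\,|\,\mathcal F_t]&\le L(v_t)-\alpha_t\|x_t\|^2+C\alpha_t^2(1+\|x_t\|^2)\\
&\le L(v_t)-\tfrac12\alpha_t\|x_t\|^2+C\alpha_t^2 .
\end{aligned}\tag{9}$$

Thus

$$Z_t=L(v_t)+\tfrac12\sum_{j<t}\alpha_j\|x_j\|^2+C\sum_{j\ge t}\alpha_j^2,\qquad t\ge t_0,$$

is a nonnegative supermartingale. (Each $Z_t$ takes finitely many values, so it is integrable.) It converges almost surely to a finite limit.

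On that event the first sum is nondecreasing and bounded, and the second tends to $0$, so $L(v_t)$ converges. Since $\sum_j\alpha_j\|x_j\|^2<\infty$ while $\sum_j\alpha_j=\infty$, a subsequence of $x_t$ tends to $0$. By the upper bound in (7), the limit of $L(v_t)$ is $0$. The lower bound now gives $v_t\to v^*$, and $w_t\to w^*$ follows by continuity. □

Painter-Wakefield and Parr interpret their theorem as convergence to an internally chain transitive invariant set of the mean dynamics. The single equilibrium $\{v^*\}$ is such a set, so Theorem 1 covers both that reading and the literal one.

Inequality (9) also applies to a constant step size $0<\alpha\le1/(2C)$, a setting deferred in [11, footnote 2]. Taking expectations and using (7) gives $E[L(v_{t+1})]\le(1-\frac{\alpha}{2c})E[L(v_t)]+C\alpha^2$. Hence $\limsup_tE\|v_t-v^*\|^2\le2cC\alpha$.

## 4 An Example

One might hope to shorten the proof further by using the squared distance alone in place of $L$. The following example shows that the descent inequality then fails.

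Take two states, with all transition probabilities $1/2$, zero rewards and $\gamma=1/2$. Let $\varphi(1)=(1,3)^T$ and $\varphi(2)=(0,1)^T$. Then

$$A=-\begin{pmatrix}3/8&1\\1&3\end{pmatrix},\qquad b=w^*=v^*=0 .$$

Let $\eta=16$, $\beta=1/16$ and $v=(2,-1)^T$. Here $x=(2,-1)^T$ and $y=(1,0)^T$, and the expected update is $By-x=(-7,-15)^T$. Since $x^T(By-x)=1>0$, the expected squared distance to $v^*$ increases from this point for every positive step size. On the other hand $y^T(By-x)=-7$, and this is the decrease that the integral term of $L$ captures.

## 5 Related Work

The algorithm and its convergence theorem are due to Painter-Wakefield and Parr [11], and theirs is the only earlier proof we know of. The fixed point characterization that opens the proof of Lemma 1 is their Lemma 1, adapted from Hale et al. [7]; here it is read off from (2). Existence and uniqueness results for the regularized fixed point appear in Johns et al. [8] and Ghavamzadeh et al. [5]. The negative definiteness of $A$ is standard [1, Lemma 6.6].

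The closest precedent for our argument comes from recurrent neural networks. The mean dynamics $\dot v=-v+B\Psi_{\eta\beta}(v)+\eta b$ form a Hopfield network whose weight matrix need not be symmetric. Forti and Tesi [4] proved global stability of such networks under a diagonal stability condition, using Lur'e–Postnikov functions, which add integrals of the nonlinearity to a quadratic. Our $L$ is an instance of that construction. Retnaraj et al. [13] give a recent counterpart for firing-rate networks. These results are deterministic. Appending a stability theorem of this kind to [11] would identify the limit but retain all of the ODE machinery, whereas applying $L$ directly to the iterates removes it.

The supermartingale step follows Gladyshev [6] and Robbins and Siegmund [14]. Gladyshev's theorem requires a negative inner product between the error and the expected update, which fails in section 4. Vidyasagar [15] develops the martingale method as an alternative to the Borkar–Meyn theorem, given a suitable twice continuously differentiable Lyapunov function. The last step of our proof is the same argument, using only a Lipschitz gradient.

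Qiu et al. [12] study a recursion of the form (3) for composite minimization, and Meyer et al. [10] combine soft-thresholding with gradient TD methods. Both analyses rely on an objective function being minimized. The TD direction $Aw+b$ is not a gradient unless $A$ is symmetric.

## 6 Conclusion

We have proved the convergence theorem for L1TDAlt from one deterministic inequality and one supermartingale. The proof holds for every $\eta>0$, and it identifies the limiting weights as the $L_1$ regularized linear fixed point.

Once the equilibrium is in hand, the argument needs only that the threshold function is nondecreasing and 1-Lipschitz, so it may be useful for other coordinatewise shrinkage rules. Like the original theorem, it assumes independent samples and does not treat learning along a single trajectory.
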